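# The Depth Overhead of Two-Fidelity Best-Action Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-fidelity tree search identifies the best root action by combining cheap biased evaluations with expensive unbiased samples. Chen and Chen bound its cost on a tree of depth $D$ by $O(D^2)$ times a recursive oracle complexity, which itself contains a union bound over nodes. They leave open how much dependence on depth is necessary. We measure cost against the same recursion without the union bound, which a $\delta$-correct algorithm attains when it is told the node values. We prove that, with branching factor $b$, every $\delta$-correct algorithm exceeds this cost on some instance by a factor $\Omega(\min\{b,D\}/\log(1/\delta))$, even if only one player has choices. At fixed confidence the factor is $\Omega(\sqrt{\log D})$ already on binary trees. For single-agent trees we give an algorithm that needs no regularity assumption and no confidence allocation. It shows that the optimal overhead there is $\Theta(D/\log(1/\delta))$ whenever $b\ge D$ and $\log(b/\delta)\le D/\log D$.

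## 1 Introduction

A planner with a cheap biased evaluator and an expensive unbiased one faces the same choice at every node. It can expand the node and continue below it, or sample the node until its value is known well enough. Chen and Chen [1] formalized this choice as fixed-confidence best-action identification (BAI) in a minimax tree. Under a regularity assumption, their algorithm 2FFS costs $O(D^2)\,H(\boldsymbol\delta)$. Here $H(\boldsymbol\delta)$ is the cost of an ideal procedure that knows all gaps and takes the cheaper route at each node. They prove no lower bound, and they list the gap to the ideal cost as an open direction.

Depth enters this guarantee twice. It appears in the factor $D^2$. It also appears inside $H(\boldsymbol\delta)$, which splits the failure probability among the sampled nodes: when exponentially many nodes share it, each pays a confidence term linear in $D$.

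A procedure that knows the instance pays neither price. In flat bandits, even a procedure that does not know it can avoid the union bound, losing only an iterated logarithm [5]. We show that two-fidelity trees are different. Finding out which nodes are worth sampling can cost $D$ times as much as sampling them.

**Contributions.** Let $H[\Lambda]$ be the recursive oracle complexity in which every sampled node pays the confidence term $\Lambda$.

1. For each instance, some algorithm that is $\delta$-correct on all instances costs $O(H[\log(1/\delta)])$ on that instance (Proposition 2.2).
2. Every $\frac1{10}$-correct algorithm costs $\Omega(\max\{\min(b,D),\sqrt{\log D}\})\cdot H[1]$ on some instance (Theorem 3.1). For $b\ge D$, any guarantee of the form $P\cdot H[\Lambda]$ therefore has $P\Lambda=\Omega(D)$. The depth factor and the union bound of [1] cannot both be removed.
3. On single-agent trees, one algorithm has expected cost $O(H[D+\log D\,\log(b/\delta)])$ on every instance (Theorem 4.2). This matches the lower bound up to an absolute constant over a wide range of $b$ and $\delta$ (Corollary 4.3).

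**Related works.** The model of [1] combines BAI in minimax trees [2] with multi-fidelity bandits [3, 4]. In flat bandits, the distance between identifying the best arm and verifying a guessed instance is studied in [5, 6, 7, 9]. The result closest in spirit to ours is in combinatorial pure exploration, where a factor logarithmic in the number of answers can be necessary [8]. Our hard instances have only two answers. Recent lower bounds for tree search concern fixed-budget maximin trees of depth two [10], or a single cell of a tree whose internal probes return averages [11]. Neither gives an overhead that grows with depth. Appendix A credits the techniques we borrow.

## 2 Problem Setup and Preliminaries

We use the model of [1] with exact identification. Logarithms are natural unless a base is shown. The letter $K$ denotes an absolute constant that may change from line to line.

### 2.1 Minimax tree with two-fidelity oracles

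The tree $\mathcal T$ has a Max root $r$, and Max and Min levels alternate. All leaves have depth $D\ge2$. A node $v$ has parent $p(v)$, remaining depth $h(v)$, minimax value $V^*(v)$, and a set $\mathrm{Ch}(v)$ of at most $b$ children. The root has at least two children, called actions. The best action $a^*$ is unique and leads by $\Delta_*>0$.

The tree is **single-agent** if every internal Min node has one child. Any tree of Max nodes can be put in this form by doubling its depth.

There are two oracles.

- **Fast oracle.** Expanding an exposed node $v$ costs $|\mathrm{Ch}(v)|$. It exposes each child $u$ and reveals a fixed number $V_F(u)$ with $|V_F(u)-V^*(u)|\le B(h(u))$. The envelope $B$ is known and nondecreasing, with $B(0)=0$. The *fast interval* of $u$ is $V_F(u)\pm B(h(u))$.
- **Slow oracle.** A sample at an exposed non-root node $v$ costs $c\ge1$. Samples are independent and $\sigma$-sub-Gaussian with mean $V^*(v)$.

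Every run starts by expanding the root. Its total cost is $C_\tau$, which is infinite if the run never stops. A possibly randomized algorithm is **$\delta$-correct** if, on every instance, it stops with a wrong action with probability at most $\delta$. Throughout, $\delta\le1/10$.

### 2.2 Effective gaps and recursive oracle complexity

As in [1], the effective gaps are
$$\Delta_r=\Delta_*,\qquad \Delta_v=\max\{\Delta_{p(v)},\,|V^*(v)-V^*(p(v))|\}.$$
Call $v$ **settled** if $B(h(v))\le\Delta_v/4$. Every leaf is settled.

**Definition 2.1 (Oracle complexity).** For $\Lambda\ge1$, let $\pi(x)=c\Lambda\lceil\sigma^2/x^2\rceil$, with $\pi(0)=\infty$. Set $J_v=0$ if $v$ is settled, and otherwise
$$J_v=\min\Big\{\pi(\Delta_v),\ |\mathrm{Ch}(v)|+\sum_{u\in \mathrm{Ch}(v)}J_u\Big\}.$$
Finally, $H[\Lambda]=|\mathrm{Ch}(r)|+\sum_{a\in \mathrm{Ch}(r)}J_a$.

A *frontier* is a set of non-root nodes that meets every root-to-leaf path once. Unrolling the recursion gives
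$$H[\Lambda]=\min_{\text{frontiers }\mathcal F}\Big(\#\{\text{non-root nodes on or above }\mathcal F\}+\sum_{v\in\mathcal F\text{ unsettled}}\pi(\Delta_v)\Big).\tag{1}$$
In particular,
$$H[\Lambda']\le H[\Lambda]\le(\Lambda/\Lambda')\,H[\Lambda']\qquad\text{for }\Lambda\ge\Lambda'\ge1.\tag{2}$$

The natural benchmark is $\Lambda=\log(1/\delta)$, because advice about the instance attains it without having to be trusted.

**Proposition 2.2 (Cost with advice).** *For every instance $I$ there is an algorithm that is $\delta$-correct on all instances and has expected cost at most $K\,H[\log(1/\delta)]$ on $I$.*

The proof is in Appendix B.1.

**Remark 2.3.** The complexity $H(\boldsymbol\delta)$ of [1] is the same recursion with node-wise confidence levels satisfying $\sum_v\delta_v\le\delta$, and $H^*$ is its infimum over such allocations. Suppose the effective gaps are $O(\sigma)$, as they are in our lower bound, and standard confidence radii are used. Then the uniform allocation gives $H[\log(|\mathcal T|/\delta)]$ up to constants and iterated logarithms, and $H^*=\Omega(H[\log(1/\delta)])$.

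## 3 Hidden Needles: A Lower Bound for Two-Fidelity Search

The root of a hard instance has a *safe* action of value $0$ and a *risky* action whose value is the maximum of $n$ negative payoffs. An algorithm must rule out a positive payoff. It can read the leaves, or dismiss a whole subtree by sampling its root.

Sampling is cheap unless the subtree hides a *needle*, a payoff very close to zero. We plant needles at every scale and omit each with small probability. The omissions are frequent enough to cover almost all leaves, but too rare at any one scale to be worth searching for.

**Skeleton.** Fix integers $\beta\ge8$, $k\ge1$ and $\nu\ge2$. Put $R=\beta k$, $W_i=R^i$ and $n=W_\nu$. The skeleton is a complete tree with $n$ leaves and height $m$, of one of two kinds:

- *wide*: it is $\beta$-ary, and $k=1$;
- *binary*: it is binary, $\beta=8$, and $k$ is a power of two.

Let $|v|$ be the number of skeleton leaves under $v$. For $1\le i\le\nu$, an **$i$-block** is a node of size $\beta W_{i-1}$, and an **$i$-top** is a node of size $W_i$. Each $i$-top contains $k$ $i$-blocks. In the wide skeleton, both are simply the nodes of height $i$.

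**Tier $i$** consists of the nodes with $\beta W_{i-1}\le|v|<\beta W_i$, and tier $0$ of those with $|v|<\beta$. In both skeletons,
$$|v|\le4W_i\qquad\text{for every }v\text{ in tier }i.\tag{3}$$

**Payoffs.** Choose $p_i\in[0,\frac12]$ and $\gamma_i\in[\frac1R,\frac14]$, and let $f_i=\gamma_iW_i$. Each $i$-block $z$ draws two uniform leaves $x_z,y_z$ under it, and is **empty** with probability $p_i$. All these choices are independent.

The block writes the number $f_i$ on $x_z$. Unless it is empty, it also writes $W_i$ on $y_z$, its needle. The **price** $w_v$ of a skeleton node is the largest number written on a leaf under it, or $1$ if there is none. A leaf $\ell$ has payoff $-1/(20\sqrt{w_\ell})$, and all skeleton nodes are Max nodes. Hence
$$V^*(v)=-\frac1{20\sqrt{w_v}},\qquad 1\le w_v\le n.\tag{4}$$

**The instance.** Give each skeleton node a Min parent that has no other child. A sample at this parent has the same law as a sample at the node, and we count it as one. The Min parent of the skeleton root is the risky action, so skeleton leaves have depth $2m+2$. Extend them by paths to any depth $D\ge2m+2$. The safe action is a path with payoff $0$.

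At depths less than $2m+2$, let $V_F=0$ and $B=1$. At all other depths, let $V_F=V^*$ and $B=0$. Slow samples are Gaussian, and $c=\sigma=1$.

### 3.1 Theoretical results

**Theorem 3.1 (Depth lower bound).** *For all $b,D\ge2$ there are a single-agent tree of depth $D$ and branching factor at most $b$, and an envelope, with the following property. Let $c=\sigma=1$ and let the slow samples be Gaussian. Every algorithm that is $\frac1{10}$-correct on this tree has an instance on which, with probability at least $\frac12$,*
$$C_\tau\ \ge\ \frac1K\max\big\{\min(b,D),\ \sqrt{\log D}\big\}\cdot H[1].$$

Combining this with (2) and Proposition 2.2 gives a statement that mentions no benchmark.

**Corollary 3.2 (No instance-optimal algorithm).** *Let $b\ge D$. For every $\delta$-correct algorithm there is an instance on which another $\delta$-correct algorithm has expected cost smaller by a factor $D/(K\log(1/\delta))$.*

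*Proof sketch of Theorem 3.1.* A sample at $v$ supplies about $1/w_v$ units of evidence that each leaf under $v$ is negative. Correctness requires a typical leaf to be read or to collect one unit. If $v$ holds a needle of its own tier, one sample supplies $O(1)$ units in total, which is no better than reading a leaf.

Samples above an empty block are more productive, by a factor up to $1/\gamma_i$. However, as long as a leaf lacks evidence, the algorithm cannot exclude that this leaf holds the block's needle. A change of measure turns this into a bound of about $1+p_i/\gamma_i$ on the expected yield of a sample. So if $p_i\lesssim\gamma_i$, every algorithm pays $\Omega(n)$.

In the wide skeleton, take $p_i=3/i$ and $\gamma_i=m/i^2$. The highest needle-free subtrees then form a frontier of expected cost $O(n/m)$. Appendix B.2 gives the full proof.

**Remark 3.3.** In the wide construction with $D=2m+2$, the factor $m$ has order $\log|\mathcal T|/\log\log|\mathcal T|$. Almost the full price of a union bound over the tree is thus necessary. The iterated logarithm of sequential testing does not explain this, since here $\log\log(1/\Delta_*)=O(\log D)$. Nor is any node near the fast-bias cutoff excluded by the regularity assumption of [1].

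## 4 Alarm Search: A Matching Algorithm for Single-Agent Trees

In a single-agent tree, a node $v$ of depth at least two can be discarded once its edge gap $g_v=V^*(p(v))-V^*(v)$ is known to be positive. Alarm Search expands nodes best-first and occasionally interrupts itself to test such a gap. Set
$$N=b^{D+1},\qquad \xi=\log\frac{b(D+1)\log_2N}{\delta},\qquad\lambda=D+\xi\log(eD),\qquad t_j=2^{j+8}c .$$

**Tests.** For $j\ge0$, let $\epsilon_j=\sigma2^{-j/2}$. The procedure $\mathrm{Test}(v,j)$ has stages $i=1,\dots,\lceil\log_8\xi\rceil$. Stage $i$ takes $4\cdot8^i2^j$ fresh samples at each of $p(v)$ and $v$. It succeeds if the empirical mean at $p(v)$ exceeds that at $v$ by at least $(1+3\cdot2^{-i})\epsilon_j$. The test *fails* at its first unsuccessful stage, and *passes* if all stages succeed.

**Alarms.** For each node $v$ of depth at least two and each $j\ge0$, draw an independent standard exponential variable $E_{v,j}$ and set
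$$A_{v,j}=t_j\max\{\lambda,\ 2\lambda-\xi E_{v,j}\}.$$
These times are nondecreasing in $j$.

We treat cost as continuous time. A query of cost $x$ takes time $x$, may be interrupted, and is issued only when fully paid for. Actual cost therefore never exceeds elapsed time.

**The search below a node.** The process $\mathrm{Search}(v)$ keeps a set of *open* nodes, initially $\{v\}$. Its **candidate** is the open node with the largest value of $V_F+B$, with ties broken in a fixed order.

Each node $u$ has a *clock*. It counts the time spent on expansions at or below $u$ and on tests of strict descendants of $u$. $\mathrm{Test}(u,j)$ becomes *due* when this clock reaches $A_{u,j}$. At each instant the process inspects the path from $v$ to the candidate.

- If a node on the path has an unfinished due test, the process works on the earliest such test of the highest such node $u$. If the test passes, $u$ is *pruned*: all open nodes in its subtree are removed.
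- Otherwise, it works on expanding the candidate, which is then replaced by its children.

The process idles if the candidate is a leaf or no node is open.

> **Algorithm 1: Alarm Search**
>
> 1. Expand the root. For each action $a$, set $s_a=0$ and let $I_a=[L_a,U_a]$ be its fast interval.
> 2. Let $a$ and $a'$ have the largest and second-largest upper endpoints. If $L_a\ge U_{a'}$, return $a$.
> 3. Let $x\in\{a,a'\}$ have the wider interval, and increase $s_x$ by one. If $2^{s_x}>N$, go to step 6.
> 4. Continue $\mathrm{Search}(x)$ until its elapsed time is $2^{s_x}$. Intersect $I_x$ with the fast interval of every node that becomes the candidate.
> 5. Take $n_x=\lfloor2^{s_x}/c\rfloor$ fresh samples at $x$. If $n_x\ge1$, intersect $I_x$ with their mean $\pm\,\sigma\sqrt{2\xi/n_x}$. If $I_x$ is nonempty, go to step 2.
> 6. Expand the whole tree and return the best action.

### 4.1 Theoretical results

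A passing test is expensive, and it may finish just before the subtree would have been dealt with anyway. Losing a constant fraction of the work in this way at every level would compound exponentially. The random alarms prevent this.

Let $T_v$ be the first time at which $\mathrm{Search}(v)$ has a settled candidate or no open node. Let $T'_v$ be the same time when the alarms of $v$ itself are switched off.

**Lemma 4.1 (Tests almost pay for themselves).** *For every node $v$ of depth at least two,*
$$\mathbb E\,T_v\le\min\Big\{(1+4/D)\,\mathbb E\,T'_v,\ \ Kc\lambda\lceil\sigma^2/g_v^2\rceil\Big\},$$
*where the second term is infinite if $g_v=0$.*

**Theorem 4.2 (General-depth upper bound).** *On single-agent trees with any envelope, Algorithm 1 is $\delta$-correct. There is an event $\mathcal E$ of probability at least $1-\delta$ with $\mathbb E[C_\tau\mathbf 1_{\mathcal E}]\le K\,H[\lambda]$. Interleaving independent copies gives a $\delta$-correct algorithm with*
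$$\mathbb E\,C_\tau\le K\,H\big[D+\log D\,\log(b/\delta)\big].$$

*Proof sketch.* Only one optimal path below each action has to survive pruning, so the union bound is over at most $bD$ nodes. Lemma 4.1 loses a total factor of at most $(1+4/D)^D\le e^4$ against the oracle recursion. The root rule stops advancing an action once its candidate is settled or its direct samples suffice. Appendix B.4 gives the full proof.

Let $\mathrm{Ov}(b,D,\delta)$ be the infimum, over $\delta$-correct algorithms, of the supremum of $\mathbb E\,C_\tau/H[\log(1/\delta)]$ over single-agent instances of depth $D$ and branching factor at most $b$. Theorems 3.1 and 4.2 and inequality (2) give the following.

**Corollary 4.3 (Optimal overhead).**
$$\frac{\max\{\min(b,D),\sqrt{\log D}\}}{K\log(1/\delta)}\ \le\ \mathrm{Ov}(b,D,\delta)\ \le\ K\,\frac{D+\log D\,\log(b/\delta)}{\log(1/\delta)}.$$
*In particular, $\mathrm{Ov}(b,D,\delta)=\Theta(D/\log(1/\delta))$ when $b\ge D$ and $\log(b/\delta)\le D/\log D$.*

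## 5 Conclusion

Two-fidelity search cannot match an algorithm that is told the instance. At fixed confidence and with branching comparable to depth, it loses a factor linear in depth, whether that factor is written in front of the oracle complexity or inside its confidence terms. On single-agent trees, nothing more is lost.

**Follow-up work.** The main open case is fixed branching, where at fixed confidence our bounds leave a gap between $\sqrt{\log D}$ and $D$. It would also be useful to know whether Theorem 4.2 holds when both players have choices, and whether its factor $\log D$ is needed for very small $\delta$.

## A Further Related Works and Limitations

**Competitive analysis.** Comparing a query algorithm with the cheapest certificate goes back to priced information [12], where prices are known and only leaves are queried. Nested rent-or-buy decisions appear in the parking permit problem, whose randomized ratio is logarithmic in the number of scales [13, 14]. Here prices are unknown and must be learned by sampling, and the ratio is linear in the number of scales even with randomization.

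**Borrowed techniques.** The lower bound uses standard change-of-measure tools; [7, 9] apply such tools at moderate confidence. The exponential law of the alarms comes from randomized ski rental [15] and its consistency–robustness version [16]. The expansion order is that of A* [17]. The root rule is a variant of those in [18, 2]. Interleaving copies to obtain a bound in expectation is a device from [6].

**Limitations.** Theorem 3.1 applies to minimax trees, since single-agent trees are a special case. The matching upper bound is proved only for single-agent trees. Theorem 3.1 is also not a lower bound on the ratio $C_\tau/H^*$, because the union bound inside $H^*$ can already contain a factor of the depth. It bounds the product of the depth factor and the confidence term.

## B Missing Proofs and Further Technical Details

### B.1 Proofs for Preliminaries

*Proof of Proposition 2.2.* Let $V_I$ and $\Delta_v$ be the values and effective gaps of $I$. Let $\mathcal F$ attain (1) for $\Lambda=\log(1/\delta)$. The algorithm expands down to $\mathcal F$ and uses the fast interval at each settled node of $\mathcal F$.

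At every other $v\in\mathcal F$, it draws fresh batches $i=1,2,\dots$ of size $\lceil128\sigma^2\Delta_v^{-2}\log(2^{i+1}/\delta)\rceil$ until some batch mean is within $\Delta_v/8$ of $V_I(v)$. It then accepts the interval $V_I(v)\pm\Delta_v/4$.

It backs up all intervals by minimax, and returns an action if that action's lower endpoint is at least every other upper endpoint. Exhaustive expansion runs alongside at equal speed, so the algorithm always stops.

*Correctness.* Batch $i$ deviates from the true value by more than $\Delta_v/8$ with probability at most $\delta2^{-i}$. Consider any instance. If all proposed intervals contain the true values, a returned action is optimal. Otherwise, fix one invalid interval. A wrong answer requires this interval to be accepted, which has probability at most $\delta$.

*Cost on $I$.* The expected sampling cost at $v$ is at most $K\pi(\Delta_v)$. It remains to check that the intervals separate $a^*$. We claim that each non-root node $v$ on or above $\mathcal F$ has a valid interval of width at most $\Delta_v/2$. This holds on $\mathcal F$, and backups preserve validity.

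At a Max node $v$, let $u$ be the child with the largest upper endpoint. The width at $v$ is at most the width at $u$, hence at most $\Delta_u/2$. If $\Delta_u>\Delta_v$, then
$$\Delta_u=V^*(v)-V^*(u)\le U_u-V^*(u)\le\Delta_u/2,$$
which is impossible. So $\Delta_u=\Delta_v$, and the claim holds at $v$. Min nodes are symmetric.

For $a\ne a^*$ we have $\Delta_a=V^*(r)-V^*(a)\ge\Delta_*$. Therefore $U_a\le V^*(r)-\Delta_*/2\le L_{a^*}$. ∎

### B.2 Proof of Theorem 3.1

In this subsection, "leaf" means skeleton leaf, and a leaf counts as its own ancestor. Fix a $\frac1{10}$-correct algorithm and put $T=n/60000$. Halt the algorithm without output before any query that would raise its cost above $T$. Unless an instance is fixed, probabilities include the random construction.

Fix an instance $\omega$ from the construction and a leaf $\ell$. The **evidence** for $\ell$ is the sum of $1/w_v$ over all samples taken so far at ancestors $v$ of $\ell$, with prices computed in $\omega$.

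The **$(\omega,\ell)$-transcript** is the run, including its internal randomness, cut off at the earlier of two moments: just before the query that would expose $\ell$, or just after the evidence reaches $1$. Let $Y_\ell$ be the evidence in this transcript. Since $w_v\ge1$, we have $Y_\ell\le2$.

**Lemma B.1 (Change of measure).** *Obtain $\omega'$ from $\omega$ by raising the payoff of $\ell$ to any value at most $1/(20\sqrt n)$. Let $P$ and $Q$ be the laws of the $(\omega,\ell)$-transcript when the algorithm runs on $\omega$ and on $\omega'$. Then $\mathrm{TV}(P,Q)\le\frac1{10}$. Moreover, for every function $Y$ of the transcript with values in $[0,2]$ and every $M\ge e$,*
$$\mathbb E_PY\le M\,\mathbb E_QY+2e^{-3\log^2M}.$$

*Proof.* The leaf $\ell$ is not exposed in the transcript, so only samples at its ancestors distinguish the two instances. By (4), the mean at an ancestor $v$ moves by at most
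$$\frac1{20\sqrt{w_v}}+\frac1{20\sqrt n}\le\frac1{10\sqrt{w_v}}.$$
Hence the mean shifts $d_t$ of the samples in the transcript satisfy $\sum_td_t^2\le Y_\ell/100\le1/50$. It follows that $\mathrm{KL}(P\|Q)\le1/100$, and Pinsker's inequality gives the first claim.

Let $\rho=dP/dQ$, and let $\rho_t$ be the likelihood ratio after $t$ queries. For Gaussian samples, $\rho_t^s\exp(-\frac{s(s+1)}2\sum_{t'\le t}d_{t'}^2)$ is a $P$-martingale, and the number of queries is bounded. Thus $\mathbb E_P\rho^s\le e^{s(s+1)/100}$ for $s>0$. Markov's inequality with $s=4\log M$ gives $P(\rho>M)\le e^{-3\log^2M}$. Splitting $\mathbb E_PY$ according to whether $\rho\le M$ proves the second claim. ∎

**Lemma B.2 (Every algorithm pays for the leaves).** *Suppose there are numbers $M_i\ge e$ with*
$$\frac{M_ip_i}{\gamma_i}\le360\quad\text{for all }i,\qquad\sum_{i=1}^\nu p_i\,e^{-3\log^2M_i}\le\frac1{40}.\tag{5}$$
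*Then $\mathbb P(C_\tau\le T)\le0.4$.*

*Proof.* Let $\alpha$ be the probability that the algorithm returns the safe action within cost $T$.

*Evidence is necessary.* Raise the payoff of $\ell$ to $1/(20\sqrt n)$. The safe action is then wrong. By correctness and Lemma B.1, the probability under $\omega$ of returning the safe action without being cut off is at most $0.2$. In a run that is cut off, either $\ell$ gets exposed or $Y_\ell\ge1$. Averaging over $\omega$ and summing over leaves gives
$$(\alpha-0.2)\,n\le\mathbb E\,N^F+\sum_\ell\mathbb E\,Y_\ell,\tag{6}$$
where $N^F$ is the cost of all expansions.

*Evidence is expensive.* Write $Y_\ell=\sum_{i\ge0}Y_{i,\ell}$ according to the tier of the sampled node. Let $N_i$ be the number of samples in tier $i$ during the whole budgeted run. By (3), $\sum_\ell Y_{0,\ell}\le4N_0$.

Now fix $i\ge1$ and an $i$-block $z$. All leaves under $z$ have the same tier-$i$ ancestors, namely the tier-$i$ nodes that contain $z$. Let $N_z$ count the samples at these nodes during the budgeted run. By (3),
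$$\sum_{i\text{-blocks }z}|z|\,N_z\le4W_iN_i.\tag{7}$$
These nodes always have price at least $f_i$. If $z$ is not empty, they have price at least $W_i$, and then $Y_{i,\ell}\le N_z/W_i$ for each leaf $\ell$ under $z$.

Suppose $z$ is empty in $\omega$, and let $\ell$ lie under $z$. Obtain $\omega'$ by making $z$ nonempty with $y_z=\ell$, keeping all other choices. This can only raise the payoff of $\ell$, leaves it negative, and changes no other payoff. As a function of the $(\omega,\ell)$-transcript, $Y_{i,\ell}$ is at most $N_z/f_i$ on either instance. Apply Lemma B.1 and average over the other choices:
$$\mathbb E[Y_{i,\ell}\mid z\text{ empty}]\le\frac{M_i}{f_i}\,\mathbb E[N_z\mid z\text{ nonempty},\,y_z=\ell]+2e^{-3\log^2M_i}.$$
Since $y_z$ is uniform and $p_i\le\frac12$,
$$\sum_{\ell\text{ under }z}\mathbb E[N_z\mid z\text{ nonempty},\,y_z=\ell]=|z|\,\mathbb E[N_z\mid z\text{ nonempty}]\le2|z|\,\mathbb E\,N_z .$$
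Combine the empty and nonempty cases, sum over $z$, and use (7):
$$\sum_\ell\mathbb E\,Y_{i,\ell}\le4\Big(1+\frac{2M_ip_i}{\gamma_i}\Big)\mathbb E\,N_i+2np_i\,e^{-3\log^2M_i}.$$

We have $N^F+\sum_iN_i\le T$. By (5), the right side of (6) is therefore at most $2884\,T+n/20\le n/10$. Hence $\alpha\le0.3$. The risky action is wrong on every instance of the construction, so it is returned with probability at most $0.1$. ∎

We next bound the oracle complexity. An $i$-top is **spoiled** if it contains $x_z$ or $y_z$ for some $j$-block $z$ with $j>i$. It is **usable** if it is not spoiled and its $k$ $i$-blocks are all empty. For a leaf $\ell$, let $\phi_\ell=\gamma_i$ if its highest usable ancestor is an $i$-top, and let $\phi_\ell=1$ if it has no usable ancestor. Let $Z_\ell$ be the number of spoiled tops above $\ell$.

**Lemma B.3 (A cheap frontier).** *For every outcome, $H[1]\le K(m+\sum_\ell\phi_\ell)$. For every leaf $\ell$ and every $x\in[1,2]$,*
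$$\mathbb E\,x^{Z_\ell}\le\exp\Big(\frac{2\nu(x-1)}{\beta-2}\Big).\tag{8}$$

*Proof.* A usable $i$-top $v$ has price exactly $f_i$, because lower blocks write numbers at most $W_{i-1}\le f_i$. If $i=\nu$, then $\Delta_v\ge\Delta_*=1/(20\sqrt{f_i})$.

If $i<\nu$, the $(i+1)$-block above $v$ is at most three skeleton edges away and has price at least $f_{i+1}\ge W_i\ge4f_i$. By (4), its value exceeds that of $v$ by at least $1/(40\sqrt{f_i})$, so $\Delta_v\ge1/(120\sqrt{f_i})$. In both cases $\pi(\Delta_v)\le Kf_i$ for $\Lambda=1$.

Below the risky action, take the frontier formed by the highest usable tops and the leaves with no usable ancestor. Give such an $i$-top weight $f_i\ge1$, and such a leaf weight $1$. The total weight is $\sum_\ell\phi_\ell$. Leaves are settled. Including the Min parents, the number of nodes on or above this frontier is at most four times its size. The safe path is settled at depth $2m+2$. Formula (1) now gives the first claim.

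Only the $2\nu$ leaves drawn by the blocks above $\ell$ can spoil a top above $\ell$. These draws are independent. A draw by a $j$-block spoils at least $t$ of these tops only if it falls in the $(j-t)$-top above $\ell$, which has probability $W_{j-t}/(\beta W_{j-1})\le\beta^{-t}$. If $S$ is the number it spoils, then
$$\mathbb E\,x^S\le1+\sum_{t\ge1}(x^t-x^{t-1})\beta^{-t}\le1+\frac{x-1}{\beta-2}.$$
Multiplying over the $2\nu$ draws gives (8). ∎

We now choose parameters for which (5) holds and $\mathbb E\,\phi_\ell\le K/R$. In both cases we use that emptiness is independent of spoiling.

**Wide skeleton.** Let $\beta=\nu=R=m\ge9$ and $i_0=\lceil2\sqrt m\rceil\ge6$. Set
$$M_i=\frac{120m}{i},\qquad(p_i,\gamma_i)=\begin{cases}(3/i,\ m/i^2),&i\ge i_0,\\(0,\ 1/4),&i<i_0.\end{cases}$$
Then $M_ip_i/\gamma_i\le360$. The sum in (5) is at most $\sum_ip_i/M_i\le1/40$.

Let $i\ge i_0-1$. Each factor $1-p_j$ is at least $\frac12$. So, by (8), the probability that $\ell$ has no usable $j$-top with $j>i$ is at most
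$$\mathbb E\,2^{Z_\ell}\prod_{j=i+1}^m\Big(1-\frac3j\Big)\le e^3\prod_{j=i+1}^m\Big(1-\frac1j\Big)^3=e^3\Big(\frac im\Big)^3.$$
This event is independent of the emptiness of the $i$-block above $\ell$. Therefore
$$\mathbb E\,\phi_\ell\le e^3\bigg[\sum_{i=i_0}^m\frac m{i^2}\cdot\frac3i\cdot\frac{i^3}{m^3}+\Big(\frac{2\sqrt m}{m}\Big)^3\bigg]\le\frac{6e^3}{m}.$$

**Binary skeleton.** Let $k\ge4$ be a power of two, so that $R=8k\le e^k$. For every $i$, set
$$\gamma_i=1/R,\qquad M_i=e^k,\qquad p_i=p=e^{-k}/R.$$
Put $\theta=p^k\ge e^{-2k^2}$ and $\nu=\lceil3\theta^{-1}\log R\rceil\le e^{3k^2}$. Then $M_ip_i/\gamma_i=1$, and the sum in (5) is at most $p\le1/40$.

Apply (8) with $x=e^\theta\le1+2\theta$:
$$\mathbb E\,\phi_\ell\le\frac1R+\mathbb E\,e^{-\theta(\nu-Z_\ell)}\le\frac1R+e^{-\nu\theta/3}\le\frac2R .$$
The height is $m=\nu\log_2R$, so $2m+2\le e^{4k^2}$.

**Completing the proof.** In both cases $m\le Kn/R$, so Lemma B.3 gives $\mathbb E\,H[1]\le Kn/R$. By Markov's inequality, the instances with $H[1]\le10Kn/R$ have probability at least $0.9$. By Lemma B.2, one of them has $\mathbb P(C_\tau\le T)\le4/9$. On this instance, with probability more than $\frac12$,
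$$C_\tau>\frac n{60000}\ge\frac{R\,H[1]}{600000\,K}.$$

It remains to fit a skeleton into the given $b$ and $D$.

- If $\min(b,D)\ge20$, the wide skeleton with $m=\min\{b,\lfloor D/2\rfloor-1\}$ fits, and $R\ge\min(b,D)/3$.
- If $\log D\ge64$, let $k$ be the largest power of two with $4k^2\le\log D$. The binary skeleton fits, and $R\ge\sqrt{\log D}$.

If the maximum in the theorem is at least $20$, one of these choices attains it up to a constant. Otherwise take $B\equiv0$, for which $C_\tau\ge|\mathrm{Ch}(r)|=H[1]$. ∎

### B.3 Derived Lemmas for the Upper Bound

We regard the samples of every test, and of every execution of step 5, as drawn in advance. Each test then has a well-defined outcome and cost, whether or not it is run.

**Lemma B.4 (A test is cheap unless it tends to pass).** *Let $q_j$ be the probability that $\mathrm{Test}(v,j)$ passes, and let $C_j$ be its cost.*

1. *If $g_v=0$, then $q_j\le e^{-\xi}$.*
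2. *If $g_v\ge3\epsilon_j$, then $q_j\ge3/4$.*
3. *For every value of $g_v$, $\mathbb E\,C_j\le t_j(1+\xi q_j)$.*

*Proof.* With $n'$ samples at each node, the difference of the two means deviates from $g_v$ by $x$ in a given direction with probability at most $\exp(-n'x^2/4\sigma^2)$. Let $i_{\max}=\lceil\log_8\xi\rceil$. Every threshold exceeds $\epsilon_j$. So if $g_v=0$, the last stage succeeds with probability at most $\exp(-8^{i_{\max}})\le e^{-\xi}$. This proves part 1.

Put $u_i=(1+2^{2-i})\epsilon_j$. The threshold of stage $i$ equals both $u_i-2^{-i}\epsilon_j$ and $u_{i+1}+2^{-i}\epsilon_j$. Hence:

- if $g_v\ge u_i$, stage $i$ fails with probability at most $e^{-2^i}$;
- if $g_v<u_{i+1}$, stage $i$ succeeds with probability at most $e^{-2^i}$.

Since $u_1=3\epsilon_j$ and $\sum_{i\ge1}e^{-2^i}<1/4$, part 2 follows.

Stage $i$ costs $8^{i+1}2^jc$. Let $i^*$ be the number of stages with $g_v<u_i$. Each stage $i<i^*$ succeeds with probability at most $e^{-2^i}$. So the stages up to $i^*$ have expected cost at most
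$$2^jc\Big(64+\sum_{i\ge1}8^{i+2}e^{-2^i}\Big)\le220\cdot2^jc\le t_j .$$
If the test gets past these stages, it passes with probability at least $3/4$. It therefore gets past them with probability at most $\frac43q_j$. All stages together cost less than $74\,\xi\,2^jc$, so the later stages contribute at most $\xi q_jt_j$. ∎

*Proof of Lemma 4.1.* Write $A_j=A_{v,j}$, and let $F_j$ be the event that tests $0,\dots,j-1$ of $v$ fail. The time $T'_v$ is independent of the alarms and tests of $v$. Condition on $T'_v=x$.

Test $j$ is run before time $T_v$ exactly when $F_j$ holds and $A_j<x$. If it passes, it saves time $x-A_j$. Hence
$$T_v=x+\sum_{j\ge0}\mathbf 1\{F_j,\ A_j<x\}\big(C_j-\mathbf 1\{\text{test }j\text{ passes}\}(x-A_j)\big).$$
The event $F_j$, the alarm $A_j$ and test $j$ are independent. By Lemma B.4, term $j$ has expectation at most $\mathbb P(F_j)\,[\,t_j\mathbb P(A_j<x)+q_j\psi_j(x)\,]$, where
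$$\psi_j(x)=\xi t_j\,\mathbb P(A_j<x)-\mathbb E(x-A_j)_+ .$$

Term $j$ vanishes if $x\le\lambda t_j$. For $y\in[\lambda t_j,2\lambda t_j]$ we have $\mathbb P(A_j\le y)=e^{(y/t_j-2\lambda)/\xi}$. Integrating gives $\psi_j(x)=\xi t_je^{-\lambda/\xi}$ for $\lambda t_j<x\le2\lambda t_j$, and $\psi_j$ decreases after that. Therefore
$$\mathbb E[T_v\mid T'_v=x]-x\le(1+\xi e^{-\lambda/\xi})\sum_{j:\,\lambda t_j<x}t_j\le\frac{2x}\lambda(1+\xi e^{-\lambda/\xi})\le\frac{4x}D .$$
The last step uses $\lambda\ge\max(D,\xi)$ and $e^{-\lambda/\xi}\le1/D$. This proves the first bound.

For the second, suppose $g_v>0$ and let $j_v$ be the least $j\ge0$ with $3\epsilon_j\le g_v$. Then $2^{j_v}\le18\lceil\sigma^2/g_v^2\rceil$, and $\mathbb P(F_{j_v+i})\le4^{-i}$ by Lemma B.4. The time $T_v$ is at most the alarm of the first passing test plus the costs of all tests up to and including it. Thus
$$\mathbb E\,T_v\le\sum_j\mathbb P(F_j)(2\lambda+1+\xi)\,t_j\le9\lambda t_{j_v}\le Kc\lambda\lceil\sigma^2/g_v^2\rceil.\qquad∎$$

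**Lemma B.5 (Comparison with the oracle recursion).** *Take $\Lambda=\lambda$ in Definition 2.1. Every action $a$ satisfies $\min\{\mathbb E\,T_a,\ \pi(\Delta_a)\}\le KJ_a$.*

*Proof.* If $v$ is settled, then $T_v=0$. Otherwise we claim that
$$T'_v\le|\mathrm{Ch}(v)|+\sum_{u\in \mathrm{Ch}(v)}T_u.\tag{9}$$
After $v$ is expanded, work goes to the subtree of a child $u$ only when the candidate lies in that subtree. It is then also the candidate of $\mathrm{Search}(u)$, and the work done is exactly what $\mathrm{Search}(u)$ would do. Once this subtree has received time $T_u$, its candidate is settled or does not exist, so it receives no more work before time $T'_v$. This proves (9).

Define $G_v=0$ for settled $v$, and otherwise
$$G_v=\min\Big\{\pi(g_v),\ |\mathrm{Ch}(v)|+\sum_{u\in \mathrm{Ch}(v)}G_u\Big\}.$$
For an action $a$, which has no tests, omit the first term and note that $T_a=T'_a$. Lemma 4.1, inequality (9) and induction give
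$$\mathbb E\,T_v\le K(1+4/D)^{h(v)}G_v\le Ke^4G_v .$$

It remains to show that $J_v\ge\min\{\pi(\Delta_v),G_v\}$. We use induction, the settled case being trivial. For a child $u$ of $v$, we have $\pi(\Delta_u)=\min\{\pi(\Delta_v),\pi(g_u)\}$ and $G_u\le\pi(g_u)$. The induction hypothesis thus gives $J_u\ge\min\{\pi(\Delta_v),G_u\}$. Summing over the children,
$$|\mathrm{Ch}(v)|+\sum_uJ_u\ge\min\Big\{\pi(\Delta_v),\ |\mathrm{Ch}(v)|+\sum_uG_u\Big\}\ge\min\{\pi(\Delta_v),G_v\}.$$
The claim follows from the definition of $J_v$. ∎

### B.4 Proof of Theorem 4.2

*Correctness.* The algorithm always stops, since the counters $s_a$ are bounded. Below each action $a$, fix a path to a leaf along which all values equal $V^*(a)$. No clock exceeds $N$, so only tests with $j+1\le\log_2N$ can be run.

Let $\mathcal E$ be the event that none of these tests passes at a node of a fixed path, and that every interval of step 5 contains the true value. By Lemma B.4,
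$$\mathbb P(\mathcal E^c)\le b\,\log_2N\,\big((D-1)+2\big)e^{-\xi}=\delta .$$

On $\mathcal E$, the fixed path below $a$ always contains an open node. So the candidate $u$ satisfies $V_F(u)+B(h(u))\ge V^*(a)$. In a single-agent tree we also have $V_F(u)-B(h(u))\le V^*(u)\le V^*(a)$. Thus $V^*(a)\in I_a$ throughout, and the answer is correct.

*Only wide intervals are advanced.* Work on $\mathcal E$. Suppose step 2 does not stop, and let $W$ be the larger width among $a$ and $a'$. Since $L_a<U_{a'}\le U_a$, we have $W>0$. Since $U_a\ge V^*(r)$,
$$V^*(a)\ge V^*(r)-W,\qquad V^*(a')\ge U_{a'}-W>L_a-W\ge V^*(r)-2W .$$
One of the two actions is suboptimal, so $\Delta_*<2W$ as well. Hence the action $x$ chosen in step 3 has width greater than $\Delta_x/2$.

*When an interval becomes narrow.* At time $T_a$, the candidate $u$ of $\mathrm{Search}(a)$ is settled. Its fast interval has width at most $\Delta_u/2$ and contains both $V^*(u)$ and $V^*(a)$. Edge gaps are nonnegative, so
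$$\Delta_u\le\max\{\Delta_a,\ V^*(a)-V^*(u)\}\le\max\{\Delta_a,\ \Delta_u/2\}.$$
Thus $\Delta_u=\Delta_a$, and $I_a$ has width at most $\Delta_a/2$ from then on. Step 5 gives the same width once $2^{s_a}\ge c\lceil32\xi\sigma^2/\Delta_a^2\rceil$, and this threshold is at most $33\,\pi(\Delta_a)$ for $\Lambda=\lambda$.

*Summing at the root.* On $\mathcal E$, the final counter of $a$ therefore satisfies
$$2^{s_a}\le2+2\min\{T_a,\ 33\,\pi(\Delta_a)\}.$$
The round that raises a counter to $s$ takes time at most $2^{s+1}$. This includes a jump from step 3 to step 6, because $|\mathcal T|\le N$. By Lemma B.5,
$$\mathbb E[C_\tau\mathbf 1_{\mathcal E}]\le|\mathrm{Ch}(r)|+8\sum_a\big(1+\min\{\mathbb E\,T_a,\ 33\,\pi(\Delta_a)\}\big)\le K\,H[\lambda].$$
The same bound holds for elapsed time.

*Unconditional expectation.* Run independent copies $i=1,2,\dots$ of Algorithm 1. Copy $i$ uses confidence $\delta2^{-i}$ and receives a share $2^{-i}$ of the time. Return the first answer. The error probability is at most $\delta$.

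The parameter $\lambda$ of copy $i$ is at most $(1+i)\lambda$. By (2) and Markov's inequality, that copy needs more than $10K(1+i)H[\lambda]$ of its own time with probability at most $\delta/2+0.1\le0.15$. By independence,
$$\mathbb E\,C_\tau\le\sum_{i\ge1}0.15^{\,i-1}\,2^i\cdot10K(1+i)\,H[\lambda]=O(H[\lambda]).$$
Finally, $\xi=O(\log(bD/\delta))$, so $\lambda=O(D+\log D\,\log(b/\delta))$. Inequality (2) completes the proof. ∎
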